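\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{\mathsf{T}}
\newcommand{\scrP}{\mathscr{P}}
\newcommand{\scrA}{\mathscr{A}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\op}{\mathrm{op}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{The Price of Instability in Linear Auto-Regressive Learning\\ over Finite Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the Gramian-weighted risk of learning a Gaussian linear auto-regression from $M$ candidates and one trajectory of length $n$. If the candidates have spectral radius at most $\rho\le1$ and minimal polynomials of degree at most $k$, then for each fixed $k\geq 2$ the minimax risk over all dimensions is of exact order $\frac{\log M}{n}\big(1+\frac{\log M}{1+n(1-\rho)}\big)^{2k-1}$, and maximum likelihood attains it. We also characterize, for every system, the losses that the mutual information between this estimator and the data can control. Both results show that a recent information-theoretic bound, stated without any stability assumption, requires one.
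\end{abstract}

\section{Introduction}

With independent data, choosing among $M$ regression functions costs $\log M/n$ in prediction error. It is natural to ask whether this survives when the data come from a single trajectory of a system that does not mix. Linear auto-regressions are the first test case. Fix $n\ge2$ and let $\sfP_A$ be the law of $Z_{1:n}$, where $Z_1=W_1$, $Z_{t+1}=AZ_t+W_{t+1}$ and the $W_t$ are independent $N(0,I)$. If the data are drawn from $\sfP_\star=\sfP_{A_\star}$, the prediction error of $A$ on a fresh trajectory is
\begin{equation}
\ell(A)\triangleq\tr\left((A_\star-A)\Gamma_{A_\star}(A_\star-A)^\T\right),
\qquad
\Gamma_{A}\triangleq\frac1n\sum_{j=0}^{n-1}(n-j)A^j(A^j)^\T .
\end{equation}

\citet[Theorem 1.1]{ziemann2024} states that the maximum likelihood estimator (MLE) $\widehat A$ over any class $\scrP\ni A_\star$ satisfies
\begin{equation}\label{eq:claim}
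\E\,\ell(\widehat A)\le 2\times10^4\;\frac{I(\widehat A\parallel Z_{1:n})}{n},
\end{equation}
where $I$ is mutual information. For finite classes this would give the rate $\log|\scrP|/n$ for every $A_\star$. However, the proof invokes a lower bound on the Gaussian total variation distance \citep[Theorem 1.1]{devroye2018} without its truncation at $1$. The Hellinger bound in that paper is unaffected, but we show that both \eqref{eq:claim} and the rate $\log|\scrP|/n$ fail in general. Our aim is to find the best statements that can replace them.

The closest earlier work is that of \citet{tu2024}, who study the same loss for unconstrained regression. They show that $d$-dimensional random walk covariates force a risk of $d^2/n$ rather than $d/n$, and they conjecture the exponent $2k$ for Jordan blocks of size $k$. Their upper bounds for few trajectories assume diagonalizable dynamics and lose logarithms and a condition number. We borrow from them the idea of regressing on many slowly varying covariates. For finite classes, \citet{chatzikiriakos2024} bound the probability of exact identification using the small-ball method of \citet{simchowitz2018}. Their lower bound compares two candidates at a time and so does not grow with the size of the class; \citet{chatzikiriakos2026} note the same limitation under misspecification. For mixing processes, the independent-data rate is known to return after a burn-in \citep{ziemanntu2022}. Finally, \citet{xu2026} give lower bounds in trajectory KL-divergence for general auto-regressive classes on finite sample spaces.

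Let $\scrA(k,\rho)$ be the set of real square matrices with spectral radius at most $\rho$ and minimal polynomial of degree at most $k$. Define the minimax risk
\begin{equation}
\sfR_n(M,k,\rho)\triangleq\sup_{\scrP\subset\scrA(k,\rho),\ |\scrP|\le M}\ \inf_{\widehat A}\ \max_{A_\star\in\scrP}\ \E\,\ell(\widehat A).
\end{equation}
The members of $\scrP$ have a common but arbitrary dimension. The infimum is over all estimators, which may depend on $\scrP$ and need not take values in it.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that, for all integers $M,k\ge2$, all $\rho\in[0,1]$ and all $n\ge10^3(k+k^{-1}\log M)$:
\begin{equation}\label{eq:main}
c^k\,\Psi\le\sfR_n(M,k,\rho)\le C^k\,\Psi,
\qquad
\Psi\triangleq\frac{\log M}{n}\left(1+\frac{\log M}{k^2+kn(1-\rho)}\right)^{2k-1}.
\end{equation}
The MLE attains the upper bound whenever $A_\star\in\scrA(k,\rho)$, whatever the other $M-1$ candidates are. A factor exponential in $k$ is necessary, since $\sfR_n(2,k,1)\ge c\,e^{k/40}/n$.
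\end{theorem}

We note that 1) for fixed $k$, the rate $\log M/n$ is achievable exactly when $\log M=O(1+n(1-\rho))$, and at $\rho=1$ the rate is $(\log M)^{2k}/n$; 2) the upper bound involves neither the dimension, nor the norm of $A_\star$, nor the conditioning of its Jordan basis; 3) we do not determine the base of the exponential in $k$, but $\log(n\sfR_n(M,k,1))$ is of order $k\log(2+k^{-2}\log M)$ uniformly in $k$ and $M$, up to an additive constant; 4) our examples contain one large entry, but against estimators with values in $\scrP$, and for $\log M\le n$, matrices of norm at most $3$ suffice; and 5) for $\rho>1$, two candidates already force a risk exponential in $n$, see \eqref{eq:explosive}.

Our second result concerns the mutual information in \eqref{eq:claim} and applies to each system separately. Let $\Sigma(A)$ be the covariance under $\sfP_\star$ of the stacked vector $((A_\star-A)Z_t)_{t=1}^{n-1}$, and put
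\begin{equation}
D(A)\triangleq\log\det(I+\Sigma(A)).
\end{equation}

\begin{theorem}\label{thm:mi}
Fix any $A_\star$, any $n\ge2$ and any loss $f\ge0$ with $f(A_\star)=0$. Let $\kappa(f)\in[0,\infty]$ be the smallest constant such that the MLE over every finite class containing $A_\star$ satisfies $\E f(\widehat A)\le\kappa(f)I(\widehat A\parallel Z_{1:n})$. Then:
\begin{equation}\label{eq:mi}
\frac1{120}\sup_A\frac{f(A)}{1+D(A)}\le\kappa(f)\le76\sup_A\frac{f(A)}{1+D(A)}.
\end{equation}
In particular $\kappa(n\ell)=\infty$. For the localized loss $f(A)=n\ell(A)\mathbf 1\{\|A-A_\star\|_\op\le1\}$ and $\gamma\triangleq\|\Gamma_{A_\star}\|_\op$ we have:
\begin{equation}\label{eq:gamma}
\frac{\gamma}{240\log(1+\gamma)}\le\kappa(f)\le228\,\gamma .
\end{equation}
The lower bounds are witnessed by classes with two elements.
\end{theorem}

Now $\gamma$ stays bounded as $n\to\infty$ if and only if $A_\star$ has spectral radius below $1$. So, for finite classes in the unit ball around $A_\star$, a bound of the form \eqref{eq:claim} holds with a constant free of $n$ \emph{if and only if} $A_\star$ is stable. For instance, for the scalar class $\{0,1\}$ with $A_\star=1$, the constant must grow at least like $n/\log n$. What holds without stability is $\E D(\widehat A)\le76\,I(\widehat A\parallel Z_{1:n})$, in which a log-determinant replaces the trace.

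\section{Gaussian Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive universal constants that may change from line to line. If $U\sim N(0,\Sigma)$ and $\lambda\ge0$, then
\begin{equation}\label{eq:laplace}
\E e^{-\lambda|U|^2}=\det(I+2\lambda\Sigma)^{-1/2}.
\end{equation}
On positive semidefinite matrices, the map $\Sigma\mapsto\log\det(I+\Sigma)$ is increasing, concave and subadditive. If $\Sigma$ has rank at most $r$, then
\begin{equation}\label{eq:rank}
\log\det(I+\Sigma)\le r\log(1+\tr\Sigma/r)\le\tr\Sigma .
\end{equation}

\begin{lemma}[Kolmogorov--Szeg\H{o}; see \citealp{grenander1958}]\label{lem:szego}
Let $K$ be the covariance of $N$ consecutive terms of a scalar stationary sequence with continuous spectral density $\phi>0$, normalized so that unit white noise has $\phi=1$. Then $\log\det K\ge\frac{N}{2\pi}\int_0^{2\pi}\log\phi$.
\end{lemma}

\begin{lemma}\label{lem:chaos}
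Let $X=\sum_i c_i(g_i^2-1)$ be a finite sum, where the $g_i$ are independent $N(0,1)$ and the real numbers $c_i$ are not all zero. Then each of the events $\{X>0\}$ and $\{X<0\}$ has probability at least $1/60$.
\end{lemma}

\begin{proof}
This is the standard fourth moment argument. We have $\E X^2=2\sum c_i^2$ and $\E X^4=48\sum c_i^4+12(\sum c_i^2)^2\le15(\E X^2)^2$. H\"older's inequality then gives $(\E|X|)^2\ge\E X^2/15$. Since $X$ is centered, $\frac14(\E|X|)^2=(\E X_+)^2\le\E X^2\cdot\Pr(X>0)$. The same applies to $-X$.
\end{proof}

\section{Learning Auto-Regressions in Log-Determinant Loss}

For $A\ne A_\star$, let $p(A)\triangleq\sfP_\star(\mathrm d\sfP_A/\mathrm d\sfP_\star\ge1)$ be the probability that $A$ fits the data at least as well as the truth. We show that $D(A)$ is the exponent of this probability. The upper bound on $p(A)$ is a Chernoff bound of the kind that underlies \citet{zhang2006}. The lower bound uses a change of measure that centers the log-likelihood ratio.

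\begin{lemma}\label{lem:exponent}
For all $A\ne A_\star$:
\begin{equation}
\max\left\{\frac{D(A)}{16},\frac1{60}\right\}\le\log\frac1{p(A)}\le120D(A)+42 .
\end{equation}
\end{lemma}

\begin{proof}
Drop the argument $A$ and put $\Delta=A_\star-A$. The log-likelihood ratio is $S-V/2$, where $S=-\sum_{t<n}\langle W_{t+1},\Delta Z_t\rangle$ and $V=\sum_{t<n}|\Delta Z_t|^2$. Successive conditioning gives $\E e^{\lambda S-\lambda^2V/2}=1$ for every real $\lambda$. Hence
\begin{equation}
\begin{aligned}
p&\le\E e^{S/4-V/8}&&(\textnormal{Markov})\\
&\le\big(\E e^{S/2-V/8}\big)^{1/2}\big(\E e^{-V/8}\big)^{1/2}&&(\textnormal{Cauchy--Schwarz})\\
&=\det(I+\Sigma/4)^{-1/4}\le e^{-D/16}.&&(\textnormal{\eqref{eq:laplace} and concavity})
\end{aligned}
\end{equation}
Let $\beta\triangleq\E e^{S/2-V/4}$ be the Hellinger affinity. Cauchy--Schwarz also gives $(\E e^{-3V/16})^2\le\beta\,\E e^{-S/2-V/8}=\beta$, so that
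\begin{equation}\label{eq:affinity}
\beta\ge\det(I+3\Sigma/8)^{-1}\ge e^{-D}.
\end{equation}

The laws $\sfP_\star$ and $\sfP_A$ are distinct centered Gaussians whose covariances have determinant $1$. In suitable linear coordinates $(x_i)$ they are therefore $N(0,I)$ and $N(0,\diag(1/\mu_i))$, where $\sum\log\mu_i=0$ and not all $\mu_i$ equal $1$. The log-likelihood ratio becomes $-q/2$ with $q=\sum(\mu_i-1)x_i^2$, so $p=\sfP_\star(q\le0)$. Since $\E q=\sum(\mu_i-1)\ge\sum\log\mu_i=0$, Lemma~\ref{lem:chaos} gives $p\le59/60\le e^{-1/60}$.

For the reverse bound let $\sfQ=N(0,\diag(v_i))$, where $v_i=\log\mu_i/(\mu_i-1)$, and $v_i=1$ if $\mu_i=1$. Under $\sfQ$, the variable $q$ has the law of $\sum(\log\mu_i)(g_i^2-1)$. So $\sfQ(q\le0)\ge1/60$. With $y_i=\frac12\log\mu_i$ we have $\beta=\prod((1+\mu_i)/2)^{-1/2}=\prod(\cosh y_i)^{-1/2}$, and
\begin{equation}
\begin{aligned}
d_{\mathrm{KL}}(\sfQ\parallel\sfP_\star)
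&=\frac12\sum_i(v_i-1-\log v_i)
=\frac12\sum_i\left(y_i\coth y_i-1+\log\frac{\sinh y_i}{y_i}\right)\\
&\le\sum_i\log\cosh y_i=-2\log\beta\le2D .
\end{aligned}
\end{equation}
The last step is \eqref{eq:affinity}. The first inequality uses $\sinh y/y\le\cosh y$ and $y\coth y-1\le\log\cosh y$. For $y>0$ both reduce to $\tanh y\le y$, the second after differentiation, and both are even in $y$. Finally, data processing gives $\sfQ(q\le0)\log(1/p)\le d_{\mathrm{KL}}(\sfQ\parallel\sfP_\star)+\log2$. Thus $\log(1/p)\le60(2D+\log2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mi}]
Over a finite class the MLE is almost surely unique, so $I(\widehat A\parallel Z_{1:n})$ is the entropy of $\widehat A$. Let $\pi_A=\sfP_\star(\widehat A=A)$. For $A\ne A_\star$ we have $\pi_A\le p(A)$, and Lemma~\ref{lem:exponent} gives
\begin{equation}
\sum_{A\ne A_\star}\pi_A(1+D(A))\le76\sum_{A\neq A_\star}\pi_A\log\frac1{\pi_A}\le76\,I(\widehat A\parallel Z_{1:n}).
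\end{equation}
Conversely, over the class $\{A_\star,A\}$ we have $\E f(\widehat A)=p(A)f(A)$. The entropy of $\widehat A$ is then at most $p(A)(1+\log(1/p(A)))\le120\,p(A)(1+D(A))$. This proves \eqref{eq:mi}.

Next take $A=A_\star-svv^\T$, where $v$ is a unit top eigenvector of $\Gamma_{A_\star}$. Then $\ell(A)=\gamma s^2$, while $\Sigma(A)$ has rank at most $n$ and trace at most $n\gamma s^2$. By \eqref{eq:rank}, $D(A)\le n\log(1+\gamma s^2)$. Letting $s\to\infty$ gives $\kappa(n\ell)=\infty$. Taking $s=1$ gives the lower bound in \eqref{eq:gamma}, because $\gamma\ge1$ implies $n\log(1+\gamma)\ge1$.

For the upper bound let $\Delta=A_\star-A$ have norm at most $1$. The matrix $I+\Sigma(A)$ is the covariance of the sequence $\Delta Z_t$ plus independent unit white noise. Given the earlier terms, each term of this sequence has conditional covariance at least $I+\Delta\Delta^\T$. So $D(A)\ge(n-1)\log\det(I+\Delta\Delta^\T)\ge(n-1)(\log2)\|\Delta\|_F^2$, and $n\ell(A)\le n\gamma\|\Delta\|_F^2\le3\gamma D(A)$.
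\end{proof}

\section{Proof of the Upper Bound}

From now on $b\triangleq k+n(1-\rho)$. Lemma~\ref{lem:exponent} controls a log-determinant, whereas $\ell$ is a trace. The following deterministic inequality converts one into the other.

\begin{theorem}\label{thm:reverse}
Let $A_\star\in\scrA(k,\rho)$ with $\rho\le1$, and let $n\ge8k$. For every $A$, with $D=D(A)$:
\begin{equation}\label{eq:reverse}
n\ell(A)\le C^ke^{12D/n}(1+D)\left(1+\frac{D}{kb}\right)^{2k-1}.
\end{equation}
\end{theorem}

For a vector $v$, define the row vectors $h_j=v^\T A_\star^j$ and the transfer function $G(z)=\sum_{j\ge0}h_jz^j$, which is analytic in the open unit disc. For $\sigma>0$ let
\begin{equation}
F(\sigma)\triangleq\sum_{j\ge0}e^{-2\sigma j}|h_j|^2
\end{equation}
be the mean of $|G|^2$ on the circle of radius $e^{-\sigma}$. We need a growth bound of Bernstein--Walsh type.

\begin{lemma}\label{lem:growth}
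If $A_\star\in\scrA(k,\rho)$ with $\rho\le1$ and $0<\sigma\le\tau$, then $F(\sigma)\le k\Lambda^{2k-1}F(\tau)$, where $\Lambda=1+2(e^{\tau-\sigma}-1)/(1-\rho e^{-\sigma})$.
\end{lemma}

\begin{proof}
Choose $\lambda_1,\dots,\lambda_k$ of modulus at most $\rho$ with $\prod_i(A_\star-\lambda_iI)=0$, and put $a_i=e^{-\tau}\lambda_i$. Each coordinate of $G(e^{-\tau}z)$ is a polynomial of degree less than $k$ divided by $\prod_i(1-a_iz)$. The Takenaka--Malmquist functions \citep[see][]{ninness1997}
\begin{equation}
e_j(z)=\frac{\sqrt{1-|a_j|^2}}{1-a_jz}\prod_{i<j}\frac{z-\bar a_i}{1-a_iz},\qquad j=1,\dots,k,
\end{equation}
lie in this $k$-dimensional space and are orthonormal on the unit circle, so they form a basis.

Let $r=e^{\tau-\sigma}$. Each $a=a_i$ satisfies $|a|r\le\rho e^{-\sigma}<1$. On $|z|=r$, the identity $|z-\bar a|^2-|1-az|^2=(r^2-1)(1-|a|^2)$ gives
\begin{equation}
\left|\frac{z-\bar a}{1-az}\right|\le\frac{r-|a|}{1-|a|r}=1+\frac{(r-1)(1+|a|)}{1-|a|r}\le\Lambda .
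\end{equation}
On the same circle, the mean of $(1-|a|^2)/|1-az|^2$ is $\frac{1-|a|^2}{1-|a|^2r^2}\le\frac{1-|a|}{1-|a|r}\le\Lambda$. So the mean of $|e_j|^2$ there is at most $\Lambda^{2k-1}$. Expand each coordinate of $G(e^{-\tau}z)$ in this basis, apply Cauchy--Schwarz on $|z|=r$, and sum over coordinates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
We may assume that $\Delta=A_\star-A\ne0$.

\emph{Step 1: reduction to one row.} If $K$ is the covariance of $Z_{1:n-1}$, then $D=\log\det(I+K^{1/2}(I\otimes\Delta^\T\Delta)K^{1/2})$. Thus $D$ is concave in $\Delta^\T\Delta$, while $\ell$ is linear in it. Let $v_i^\T$ be the nonzero rows of $\Delta$ and set $\pi_i=v_i^\T\Gamma_{A_\star}v_i/\ell(A)$. Then $\Delta^\T\Delta=\sum_i\pi_i(v_iv_i^\T/\pi_i)$ is a convex combination of rank one matrices, each with the same value of $\ell$ as $\Delta^\T\Delta$. By concavity, one of them has no larger $D$. The right side of \eqref{eq:reverse} increases with $D$, so we may take $\Delta=v^\T$ to be a single row.

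Now $D=\log\det(I+\mathbf T\mathbf T^\T)$, where $\mathbf T$ is block lower triangular with blocks $h_{t-s}$ for $1\le s\le t\le n-1$. Fix $\sigma=k/n$, so that
\begin{equation}\label{eq:lossF}
\ell(A)\le\sum_{j<n}|h_j|^2\le e^{2k}F(\sigma).
\end{equation}
Let $\chi=\log(1+|G|^2)$, and let $\eta>0$ be the mean of $\chi$ on the circle of radius $e^{-2\sigma}$. We bound $\eta$ in terms of $D$ and $F(\sigma)$, and then $F(\sigma)$ in terms of $\eta$.

\emph{Step 2: comparison with a stationary sequence.} Put $\tilde h_j=e^{-2\sigma j}h_j$ and define $\tilde{\mathbf T}$ from $\tilde h$ as $\mathbf T$ was defined from $h$. By Cauchy--Binet, $\det(I+\mathbf T\mathbf T^\T)$ is the sum of the squares of all minors of $\mathbf T$, the empty one included. Replacing $h_j$ by $w^jh_j$ scales row $t$ by $w^t$ and block column $s$ by $w^{-s}$, so it multiplies each minor by an integer power of $w$. The result is a polynomial in $w$, so the power is nonnegative unless the minor vanishes. Hence $\log\det(I+\tilde{\mathbf T}\tilde{\mathbf T}^\T)\le D$.

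Extend $(W_t)$ to all integer times, and consider the stationary sequence $\sum_{j\ge0}\tilde h_jW_{t-j}$ plus independent unit white noise. Its spectral density is $\theta\mapsto1+|G(e^{-2\sigma+\mathrm i\theta})|^2$. Its covariance over times $1,\dots,n-1$ is $I+\tilde{\mathbf T}\tilde{\mathbf T}^\T+\mathbf H\mathbf H^\T$, where $\mathbf H=(\tilde h_{t+i})_{1\le t<n,\,i\ge0}$. Row $t$ of $\mathbf H$ is a fixed linear function of $\tilde h_t$, and the $\tilde h_t$ span a space of dimension at most $k$. So $\mathbf H$ has rank at most $k$. Moreover $\tr\mathbf H\mathbf H^\T\le\sum_jje^{-4\sigma j}|h_j|^2\le nF(\sigma)$. Lemma~\ref{lem:szego}, subadditivity and \eqref{eq:rank} give
\begin{equation}\label{eq:etaF}
(n-1)\eta\le D+k\log(1+nF(\sigma)).
\end{equation}

\emph{Step 3: subharmonicity.} The function $\chi$ is nonnegative. It is also subharmonic, being the logarithm of the squared norm of the analytic vector $(1,G)$. Let $\tau=2\sigma+\eta/k$. On the circle of radius $e^{-\tau}$, the mean of $\chi$ is at most $\eta$, and bounding the Poisson kernel by its maximum gives
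\begin{equation}
\chi\le\frac{1+e^{-\eta/k}}{1-e^{-\eta/k}}\,\eta\le\eta+2k .
\end{equation}
Since $|G|^2=e^\chi-1\le\chi e^\chi$, it follows that $F(\tau)\le\eta e^{\eta+2k}$.

We now apply Lemma~\ref{lem:growth}. We have $1-\rho e^{-\sigma}\ge\max\{1-\rho,\sigma/2\}\ge b/(3n)$. Using $e^x-1\le xe^x$, $n\sigma\le b$ and $\sigma\le1/8$,
\begin{equation}
\Lambda\le e^{\sigma+\eta/k}\left(1+\frac{6n(\sigma+\eta/k)}{b}\right)\le8e^{\eta/k}\left(1+\frac{n\eta}{kb}\right).
\end{equation}
Therefore
\begin{equation}\label{eq:Feta}
nF(\sigma)\le C^ke^{3\eta}\,n\eta\left(1+\frac{n\eta}{kb}\right)^{2k-1}.
\end{equation}

\emph{Step 4: combining the two bounds.} Put $u=n\eta/k^2$. As $b\ge k$, \eqref{eq:Feta} implies $1+nF(\sigma)\le C^ke^{3\eta}(1+u)^{2k}$. Substitute this into \eqref{eq:etaF}, use $n-1-3k\ge n/2$ and divide by $k^2$:
\begin{equation}
\frac u2\le\frac D{k^2}+C+2\log(1+u).
\end{equation}
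Since $2\log(1+u)\le u/4+C$, we obtain $n\eta\le4D+Ck^2$. Consequently $e^{3\eta}\le C^ke^{12D/n}$, $n\eta\le C^k(1+D)$ and $1+n\eta/(kb)\le C(1+D/(kb))$. Inserting these into \eqref{eq:Feta} and using \eqref{eq:lossF} proves \eqref{eq:reverse}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Write $L=\log M$. Lemma~\ref{lem:exponent} and a union bound show that the MLE satisfies $\sfP_\star(D(\widehat A)>t)\le Me^{-t/16}$ for $t\ge0$. So $D(\widehat A)$ is stochastically dominated by $\bar D=16(L+X)$, where $X$ is a standard exponential variable. Our assumption on $n$ gives $e^{12\bar D/n}\le e^{k+X/4}$. Also,
\begin{equation}
1+\bar D\le CL(1+X),
\qquad
1+\frac{\bar D}{kb}\le128\left(1+\frac L{kb}\right)e^{X/(8k)}.
\end{equation}
Theorem~\ref{thm:reverse} now yields $\E\,\ell(\widehat A)\le C^k\Psi\,\E[(1+X)e^{X/2}]=6C^k\Psi$.
\end{proof}

\section{Proof of the Lower Bounds}

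All our examples have a state $(X_t,U_t,Y_t)$, with $U_t$ and $Y_t$ scalar, and candidates of the form
\begin{equation}\label{eq:family}
A_\varepsilon=\begin{bmatrix}J&0&0\\ B^{-1}\varphi_\varepsilon^\T&\rho&0\\ \psi_\varepsilon^\T&B&\rho\end{bmatrix},
\end{equation}
where $\varepsilon$ ranges over a finite set and $B\ge1$. The law of $X=X_{1:n}$ does not depend on $\varepsilon$. Observing the trajectory is equivalent to observing $X$, the pure noise variables $U_1,Y_1$, and the two regressions
\begin{equation}\label{eq:regressions}
U_{t+1}-\rho U_t=B^{-1}\varphi_\varepsilon^\T X_t+\zeta'_t,
\qquad
Y_{t+1}-\rho Y_t-BU_t=\psi_\varepsilon^\T X_t+\zeta_t,
\qquad t<n,
\end{equation}
whose noises are independent $N(0,1)$ and independent of $X$. An estimator outside the class might try to predict $\psi_\varepsilon^\T X_t$ from $(U_t,Y_t)$ without learning $\psi_\varepsilon$. A large $B$ prevents this.

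\begin{lemma}\label{lem:mask}
For all sufficiently large $B$, every matrix $\widehat A$ determines a vector $\widehat\psi$ in the span of the $\psi_\varepsilon$ such that, for every choice $A_\star=A_\varepsilon$:
\begin{equation}
\ell(\widehat A)\ge\tfrac12(\psi_\varepsilon-\widehat\psi)^\T\Gamma_J(\psi_\varepsilon-\widehat\psi).
\end{equation}
For $\widehat A$ in the family \eqref{eq:family}, this holds already with $B=1$.
\end{lemma}

\begin{proof}
As $B\to\infty$, the time-averaged covariance of $(X_t,U_t,Y_t/B)$ converges to $\diag(\Gamma_J,\Gamma')$. Here $\Gamma'$ is the time-averaged covariance of the system $\left[\begin{smallmatrix}\rho&0\\1&\rho\end{smallmatrix}\right]$ with noise in its first coordinate only, which is positive definite because $n\ge2$. For large $B$ and all of the finitely many $\varepsilon$, the averaged covariance therefore dominates half its limit, and hence dominates $\frac12\diag(\Gamma_J,0,0)$. Undoing the scaling of $Y_t$ gives $\Gamma_{A_\varepsilon}\succeq\frac12\diag(\Gamma_J,0,0)$.

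Now keep only the contribution of the last row to $\ell(\widehat A)$. Let $\widehat\psi$ be the $\Gamma_J$-orthogonal projection of the $X$-part of the last row of $\widehat A$ onto the span of the $\psi_\varepsilon$. This proves the first claim. If $\widehat A=A_{\varepsilon'}$, the last row of $A_\varepsilon-\widehat A$ is $(\psi_\varepsilon^\T-\psi_{\varepsilon'}^\T,0,0)$, and the second claim is immediate.
\end{proof}

\subsection{Many candidates}

Let $m=\lfloor\log_2M\rfloor$, so that $\frac12\log M\le m\le2\log M$. Write $x=(x^{(1)},\dots,x^{(k)})\in(\mathbb R^m)^k$ and take $J=\rho I+N$, where $Nx=(0,x^{(1)},\dots,x^{(k-1)})$. For $\varepsilon\in\{\pm1\}^m$ and a scale $\delta>0$ to be chosen, set
\begin{equation}
\psi_\varepsilon^\T x=\frac{\delta}{\sqrt m}\langle\varepsilon,x^{(k)}\rangle,
\qquad
\varphi_\varepsilon^\T x=-\psi_\varepsilon^\T Nx=-\frac{\delta}{\sqrt m}\langle\varepsilon,x^{(k-1)}\rangle .
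\end{equation}
This choice of $\varphi_\varepsilon$ keeps the degree at $k$. Indeed, the last row of $(A_\varepsilon-\rho I)^2$ is $(\psi_\varepsilon^\T N+\varphi_\varepsilon^\T,0,0)=0$. The only other blocks of $(A_\varepsilon-\rho I)^k$ that could be nonzero are $N^k$ and $B^{-1}\varphi_\varepsilon^\T N^{k-1}$, and both vanish. So $A_\varepsilon\in\scrA(k,\rho)$.

The $m$ coordinates of $X^{(k)}$ are independent copies of one scalar process. That process is the sum of $k$ independent white noises, started at time $1$ and passed through the filters $z^j/(1-\rho z)^{j+1}$, $j=0,\dots,k-1$. Let $K$ be its covariance over times $1,\dots,n-1$, and let $g\geq 1$ be its variance averaged over times $1,\dots,n$. A coordinate of $X^{(k-1)}$ has the same description without the last filter, so its covariance is at most $K$.

\emph{From information to risk.} Draw $\varepsilon$ uniformly. Let $\mathbf X$ be the matrix with rows $X_t^{(k)}$, $t<n$. Given $X$, the responses of the second regression in \eqref{eq:regressions} have covariance $I+\frac{\delta^2}m\mathbf X\mathbf X^\T$, whose mean is $I+\delta^2K$. For the first regression the corresponding mean is no larger. Subadditivity of entropy, the Gaussian maximum entropy bound and Jensen's inequality give
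\begin{equation}\label{eq:info}
I(\varepsilon\parallel Z_{1:n})\le\log\det(I+\delta^2K).
\end{equation}
Suppose that the right side is at most $m/4$. Pinsker's inequality gives $\E(\E[\varepsilon_i\mid Z_{1:n}])^2\le2I(\varepsilon_i\parallel Z_{1:n})$, and independence of the signs gives $\sum_iI(\varepsilon_i\parallel Z_{1:n})\le I(\varepsilon\parallel Z_{1:n})$. So every $\mathbb R^m$-valued estimator has $\E|\varepsilon-\widehat\varepsilon|^2\ge m-2(m/4)=m/2$. The last diagonal block of $\Gamma_J$ is $gI$, and Lemma~\ref{lem:mask} yields
\begin{equation}\label{eq:fano}
\log\det(I+\delta^2K)\le\frac m4\quad\Longrightarrow\quad\sfR_n(M,k,\rho)\ge\frac{g\delta^2}4 .
\end{equation}
Since $\tr K\le ng$, the choice $\delta^2=m/(4ng)$ is admissible by \eqref{eq:rank}. It gives
\begin{equation}\label{eq:first}
\sfR_n(M,k,\rho)\ge\frac m{16n}.
\end{equation}

\emph{A better bound on the determinant.} We claim that $\log\det(I+\omega^{2k}K)\le2kn\omega$ for $0<\omega\le1$. The matrix $I+\omega^{2k}K$ is the covariance of unit white noise plus $\omega^k$ times our scalar process. Pass this sum through the causal filter
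\begin{equation}
f(z)=\left(\frac{(1+\omega)(1-\rho z)}{1+\omega-\rho z}\right)^k .
\end{equation}
Since $f(0)=1$, this is a unit triangular transformation and preserves the determinant. All the resulting transfer functions are analytic on the closed unit disc. By Parseval, the variance of each output is at most the mean over $|z|=1$ of
\begin{equation}
(1+\omega)^{2k}\;\frac{|1-\rho z|^{2k}+\omega^{2k}\sum_{j=0}^{k-1}|1-\rho z|^{2(k-1-j)}}{|1+\omega-\rho z|^{2k}} .
\end{equation}
As $\omega^{2k}\le\omega^{2(j+1)}$, the numerator is at most $(\omega^2+|1-\rho z|^2)^k$. As $\operatorname{Re}(1-\rho z)\ge0$, this is at most the denominator. So each output has variance at most $(1+\omega)^{2k}$, and Hadamard's inequality proves the claim. Thus $\delta=\omega^k$ with $\omega=m/(8kn)\le1$ is admissible in \eqref{eq:fano}.

\emph{The variance.} We claim that $g\ge c^k(n/b)^{2k-1}$. If $\rho<1/2$, then $n/b<2$ and this follows from $g\ge1$. Otherwise let $i_0=\lfloor kn/(4b)\rfloor\le n/4$. The last filter has coefficient $\binom{i+k-1}{k-1}\rho^i$ at lag $i+k-1$. For $i\le i_0$, this lag is at most $n/2$ and $\rho^{2i}\ge e^{-4(1-\rho)i}\ge e^{-k}$. By Cauchy--Schwarz and $\binom{i_0+k}{k}\ge((i_0+k)/k)^k$,
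\begin{equation}
g\ge\frac{e^{-k}}2\sum_{i=0}^{i_0}\binom{i+k-1}{k-1}^2
\ge\frac{e^{-k}}{2(i_0+k)}\binom{i_0+k}{k}^2
\ge\frac{e^{-k}}{2k}\left(\frac n{4b}\right)^{2k-1}.
\end{equation}

Inserting $\delta=\omega^k$ and this bound into \eqref{eq:fano} gives $\sfR_n(M,k,\rho)\ge c^k\frac mn\left(\frac m{kb}\right)^{2k-1}$. Together with \eqref{eq:first} and $\max\{1,x\}\ge(1+x)/2$, this proves the lower bound in \eqref{eq:main}. If $\log M\le n$, both choices of $\delta$ are at most $1$, so with $B=1$ the candidates have norm at most $3$. \hfill$\blacksquare$

\subsection{Two candidates}

In \eqref{eq:family} take $\varepsilon\in\{\pm1\}$, $\varphi_\varepsilon=0$ and $\psi_\varepsilon=\varepsilon\psi$. Let $\Sigma$ be the covariance of $\mu=(\psi^\T X_t)_{t<n}$. Given $X$, we must distinguish $N(\mu,I)$ from $N(-\mu,I)$. The Bayes error of this test is
\begin{equation}
\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(|\mu|+s)^2/2}\,\mathrm ds\ge\frac{e^{-|\mu|^2}}{\sqrt{2\pi}}\int_0^\infty e^{-s^2}\,\mathrm ds\ge\frac14e^{-|\mu|^2}.
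\end{equation}
In Lemma~\ref{lem:mask}, $\widehat\psi$ is a multiple of $\psi$, and a multiple of the wrong sign costs at least $\frac12\psi^\T\Gamma_J\psi$. By \eqref{eq:laplace}, every estimator therefore satisfies
\begin{equation}\label{eq:twopoint}
\max_\varepsilon\E\,\ell(\widehat A)\ge\frac{\psi^\T\Gamma_J\psi}{8\sqrt{\det(I+2\Sigma)}}.
\end{equation}
This ratio is large when $\Sigma$ is large and nearly of rank one. That is the case for an explosive scalar system, and it underlies the Cauchy limit law of \citet{white1958}. We imitate such a system at spectral radius $1$, using the geometric pseudo-eigenvectors of a Jordan block \citep{trefethen2005}. The noise remains isotropic, in contrast to the exponentially hard identification problems of \citet{tsiamis2021}.

For $k=2$ the bound on $\sfR_n(2,k,1)$ follows from \eqref{eq:first}, so let $d=k-2\ge1$ and $\rho=1$. Put $\alpha=d/(10n)$ and $a=1+\alpha$. Take $J=I+2\alpha N$, where $N$ is the lower shift on $\mathbb R^d$. The two candidates are then $k\times k$ and triangular with unit diagonal, so they lie in $\scrA(k,1)$. Let $v=(2^{-j})_{j=1}^d$ and $\psi=\delta v$ with $\delta^2=d/n^2$. We have $(v^\T J^t)_j=2^{-j}\sum_{i\le d-j}\binom ti\alpha^i$. Hence, for $0\le t\le n$,
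\begin{equation}\label{eq:pseudo}
0\le a^tv_j-(v^\T J^t)_j=2^{-j}\sum_{i>d-j}\binom ti\alpha^i\le2^{-d-1}(1+2\alpha)^t\le2^{-d-1}e^{d/5}\le\frac13 .
\end{equation}
Taking $j=1$ shows that $|v^\T J^t|\ge a^t/6$. Keeping only the terms $t\ge3n/4$,
\begin{equation}
\psi^\T\Gamma_J\psi=\frac{\delta^2}n\sum_{t<n}(n-t)|v^\T J^t|^2\ge\frac{c\,a^{3n/2}}n .
\end{equation}

Let $w_s$ be the noise driving $X$, and put $\xi=\sum_{s=1}^na^{-s}v^\T w_s$. Then $v^\T X_t=a^t\xi+r_t$, where
\begin{equation}\label{eq:decomp}
r_t=\sum_{s\le t}(v^\T J^{t-s}-a^{t-s}v^\T)w_s-\sum_{t<s\le n}a^{t-s}v^\T w_s .
\end{equation}
Both $\xi$ and the second sum have variance at most $1/(a^2-1)\le5n/d$. By \eqref{eq:pseudo}, the first sum has variance at most $nd\,4^{-d}e^{2d/5}\le Cn/d$. So $\Sigma\preceq2\Sigma_1+2\Sigma_2$, where the covariance $\Sigma_1$ of $(\delta a^t\xi)_{t<n}$ has rank one and trace at most $5a^{2n}$, and the covariance $\Sigma_2$ of $(\delta r_t)_{t<n}$ has trace at most $C$. Subadditivity and \eqref{eq:rank} give $\det(I+2\Sigma)\le Ca^{2n}$. Since $a\ge e^{\alpha/2}$, \eqref{eq:twopoint} yields
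\begin{equation}
\sfR_n(2,k,1)\ge\frac{c\,a^{n/2}}n\ge\frac{c\,e^{(k-2)/40}}n .
\end{equation}
This completes the proof of Theorem~\ref{thm:main}. \hfill$\blacksquare$

\medskip
The same computation covers explosive systems. Let $J=a=\rho>1$ be scalar, $v=1$ and $\delta^2=(a^2-1)/n$. The first sum in \eqref{eq:decomp} vanishes, so $\tr\Sigma_2\le1$. Also $\tr\Sigma_1\le a^{2n-2}$ and $\Gamma_J\ge a^{2n-2}/n$. Then \eqref{eq:twopoint} gives
\begin{equation}\label{eq:explosive}
\sfR_n(2,3,\rho)\ge\frac{c\,(\rho^2-1)\rho^{n-1}}{n^2}.
\end{equation}

\end{document}
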